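# Exact LMI conditions for regional quadratic stability of recurrent neural network-based control systems in a generalized sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ellipsoidal estimates of the basin of attraction for discrete-time recurrent neural networks under linear state feedback. The $\nu$ activation functions range over a generalized sector, bounded by the identity and by a concave curve. For this class we give a family of linear matrix inequalities (LMIs) that is necessary and sufficient for an ellipsoid to be contractive, and that remains convex in control design. Such conditions were known for $\nu=1$. For piecewise linear sector bounds, a finite LMI system of level $r$, of size exponential in $\nu$, certifies every contractive ellipsoid after shrinking it by $\sqrt{r/(r+\nu-1)}$. This factor is sharp up to a constant. A sufficient version, of polynomial size for fixed $r$, contains both regional conditions of La Bella et al. (2024). On a family of tanh networks, and for $r$ up to a constant fraction of $\nu$, it gains a factor of order $\sqrt r$ in radius over those conditions and over the polytopic condition of saturated control.

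## 1 Introduction

Recurrent neural networks (RNNs) identified from data are widely used as plant models in control design. Their activation functions are bounded, so a loop with an integrator or an unstable mode is often stable only in a region. One then needs a guaranteed estimate of the basin of attraction, and a way to choose the controller that makes this estimate large.

La Bella et al. (2024) give two conditions for this purpose. The first splits each sigmoid into a saturation and a remainder, and applies the sector condition of Gomes da Silva and Tarbouriech (2005). It is a single LMI system, but it can be infeasible for a locally exponentially stable loop. The second narrows the sector, in the spirit of Yin et al. (2022), and needs a search over the sector parameters. Ravasio et al. (2025) extend the second condition to incremental stability. Junnarkar et al. (2026) replace sectors with polynomial constraints, which leads to bilinear sum-of-squares programs. All these conditions are only sufficient.

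Sharper results come from saturated control. Hu et al. (2002) embed a saturated loop in a polytope of linear systems by means of an auxiliary gain, and Alamo et al. (2005) let this gain depend on the vertex. Hu et al. (2004) and Hu and Lin (2004, 2005) treat sectors with piecewise linear convex or concave bounds. Their LMIs are necessary and sufficient for one nonlinearity, and sufficient for several. Convex invariant sets have been studied by Alamo et al. (2009) and, through support functions, by Fiacchini et al. (2013). For ellipsoids, Riah and Fiacchini (2015) give sufficient bilinear conditions. To our knowledge, no exact LMI description is available for several nonlinearities.

This paper provides one, for any number $\nu$ of neurons. The main idea is to let the auxiliary gain depend on a vector of weights, and to bound only a weighted mean of its squared outputs. The results are as follows.

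- Theorem 1 characterizes the contractive ellipsoids by a family of LMIs.
- For piecewise linear sectors, Theorem 2 gives finite LMI systems with the guaranteed factor $\sqrt{r/(r+\nu-1)}$. Corollary 1 covers smooth concave sigmoids such as tanh.
- Theorem 3 gives a sufficient version of polynomial size for fixed $r$. It contains Theorems 1 and 2 of La Bella et al. (2024).
- Theorem 4 carries exactness and the guaranteed factor over to state-feedback design.

Necessity always refers to quadratic Lyapunov functions and to the whole generalized sector, as in absolute stability theory. We do not claim to recover the full basin of attraction of an individual network.

Section 2 states the problem. The analysis conditions are derived in Section 3 and used for design in Section 4. Section 5 compares the conditions on two examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\|v\|_Q=\sqrt{v^\top Qv}$. For $S\succ0$, let $\mathcal E(S)=\{x:\|x\|_{S^{-1}}\le1\}$. The $i$-th column of $B$ is $b_i$, and the $i$-th rows of $C$ and $L$ are $c_i$ and $L_i$. We write

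$$\Phi(Q,M)=\begin{bmatrix}Q&M^\top\\ M&Q\end{bmatrix}.$$

A constraint $L^\top DL\preceq S$, with $D\succeq0$ fixed, is an LMI in $(S,L)$ by a Schur complement, and we refer to it as such.

## 2 Problem statement

### 2.1 Plant model

The plant is the RNN

$$x^+=A_\circ x+B_uu+B_\sigma\,\sigma(C_\circ x+D_uu),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\sigma:\mathbb R^\nu\to\mathbb R^\nu$ acting componentwise. The following hypothesis of La Bella et al. (2024) is in force throughout.

**Assumption 1.** Each $\sigma_i:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz, with $\sigma_i(0)=0$ and $\sigma_i'(0)=1$.

We call $\sigma_i$ a *concave sigmoid* if it is also odd and concave on $[0,\infty)$. Examples are $\mathrm{sat}(y)$, $\tanh y$ and $y/(1+|y|)$.

With $u=Kx$, the closed loop is

$$x^+=Ax+Bq(Cx),\qquad q(y)=y-\sigma(y),\tag{2}$$

where $C=C_\circ+D_uK$, $A=A_\circ+B_uK+B_\sigma C$ and $B=-B_\sigma$. Each $q_i$ is nondecreasing and 1-Lipschitz, and vanishes at zero.

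### 2.2 Generalized sectors and contractive ellipsoids

We describe the generalized sector of Hu et al. (2004) by the slopes and offsets of its bounding lines. An *envelope* of neuron $i$ is a compact set $\mathcal T_i\subset[0,1]\times[0,\infty)$ that contains $(0,0)$ and satisfies

$$|q_i(y)|\le\max_{(s,d)\in\mathcal T_i}(s|y|-d)\qquad\forall y\in\mathbb R.\tag{3}$$

Let $\bar q_i(y)$ be the right-hand side of (3) multiplied by $\operatorname{sign}y$. Three choices will be used.

*Three-point envelope.* Suppose that $|q_i(y)|\le\theta_i|y|$ for $|y|\le\bar y_i$, with $\theta_i\in[0,1)$. Since $q_i$ is 1-Lipschitz, the set $\{(0,0),(\theta_i,0),(1,(1-\theta_i)\bar y_i)\}$ is an envelope. Such parameters exist for every sigmoid.

*Tangent envelope.* For a concave sigmoid, take $\{(s,d_i(s)):s\in[0,1]\}$, where

$$d_i(s)=\sup_{y\ge0}\,(sy-q_i(y))\in[0,1].\tag{4}$$

The function $d_i$ is continuous and nondecreasing. Since $q_i$ is convex on $[0,\infty)$, this envelope gives $\bar q_i=q_i$. For tanh, $d_i(s)=\sqrt s-(1-s)\operatorname{artanh}\sqrt s$ when $s<1$, and $d_i(1)=1$.

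*$N$-slope envelope.* For a concave sigmoid, take $(0,0)$ and the points $\big(j/N,\ d_i((j-1)/N)\big)$, $j=1,\dots,N$. This is an envelope because $d_i$ is nondecreasing.

By (3), every solution of (2) is a solution of the inclusion

$$x^+\in\mathcal G(x)=\{Ax+B\operatorname{diag}(\delta)\,\bar q(Cx):\ \delta\in[0,1]^\nu\}.\tag{5}$$

For $\lambda\in(0,1)$, we say that $\mathcal E(S)$ is *$\lambda$-contractive* if

$$\|x^+\|_{S^{-1}}\le\lambda\|x\|_{S^{-1}}\qquad\forall x\in\mathcal E(S),\ \forall x^+\in\mathcal G(x).$$

In that case the origin of (2) is exponentially stable, and $\mathcal E(S)$ is a forward invariant subset of its basin of attraction. Our goal is to describe all such ellipsoids, first for a given $K$ and then with $K$ free.

**Remark 1.** For concave sigmoids with the tangent envelope, (5) has a direct meaning. As $\gamma$ runs over $(0,1]$, the value $q_i(\gamma y)/\gamma$ moves continuously and monotonically from $0$ (in the limit) to $q_i(y)$. Hence $\mathcal E(S)$ is $\lambda$-contractive exactly when it is so for all the networks obtained from (1) by replacing $\sigma_i(y)$ with $\sigma_i(\gamma_iy)/\gamma_i$, $\gamma_i\in(0,1]$. These networks have the same linearization as (1) and saturate later.

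## 3 Regional stability analysis

Let $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_\nu$. For $t=((s_1,d_1),\dots,(s_\nu,d_\nu))\in\mathcal T$, define

$$A_t=A+B\operatorname{diag}(s)\,C,\qquad B_t=B\operatorname{diag}(d).\tag{6}$$

### 3.1 Regional conditions with one auxiliary gain per vertex

The *polytopic condition* asks that, for each $t\in\mathcal T$, some $L\in\mathbb R^{\nu\times n}$ satisfy

$$\Phi(\lambda S,\,A_tS+B_tL)\succeq0,\qquad L_i^\top L_i\preceq S\quad(i=1,\dots,\nu).\tag{7}$$

For saturations, with $\mathcal T_i=\{(0,0),(1,1)\}$, this is the condition of Alamo et al. (2005), or that of Hu et al. (2002) if $L$ does not depend on $t$. Gains of this type for piecewise linear sectors are due to Hu et al. (2004) and Hu and Lin (2005).

In (7), all the outputs of a single gain $LS^{-1}$ must be bounded by one on $\mathcal E(S)$. Section 5.2 shows that this can cost a factor of order $\sqrt\nu$ in radius.

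### 3.2 Regional stability analysis via weighted auxiliary gains

We first restate contractivity through support functions, as Fiacchini et al. (2013) do for saturations.

**Lemma 1.** *The set $\mathcal E(S)$ is $\lambda$-contractive if and only if*

$$\|A_t^\top z\|_S\le\lambda\|z\|_S+\|B_t^\top z\|_1\qquad\forall t\in\mathcal T,\ \forall z\in\mathbb R^n.\tag{8}$$

**Proof of Lemma 1.** Since all offsets $d$ are nonnegative, $|\bar q_i(\alpha y)|\le\alpha|\bar q_i(y)|$ for $\alpha\in[0,1]$. Thus $\mathcal G(\alpha x)\subseteq\alpha\mathcal G(x)$, and $\lambda$-contractivity is equivalent to $\mathcal G(\mathcal E(S))\subseteq\lambda\mathcal E(S)$. This means that $z^\top x^+\le\lambda\|z\|_S$ for all $z$, all $x\in\mathcal E(S)$ and all $x^+\in\mathcal G(x)$.

For real $\zeta$ and $y$,

$$\max_{\delta\in[0,1]}\delta\,\zeta\,\bar q_i(y)=\max_{(s,d)\in\mathcal T_i}(s\zeta y-d|\zeta|).$$

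Indeed, both sides equal $|\zeta\bar q_i(y)|$ if $\zeta y>0$, and both vanish otherwise. Taking $\zeta=b_i^\top z$ and $y=c_ix$, and summing over $i$, we get

$$\max_{x^+\in\mathcal G(x)}z^\top x^+=\max_{t\in\mathcal T}\big(z^\top A_tx-\|B_t^\top z\|_1\big).$$

The maximum of $z^\top A_tx$ over $\mathcal E(S)$ is $\|A_t^\top z\|_S$, which gives (8). □

The next lemma says that an ellipsoid lies in the sum of two others only if it splits linearly between them. It is a factorization form of the known description of the inner ellipsoids of such a sum (Kurzhanski and Vályi 1997). We include a proof that also covers singular matrices.

**Lemma 2.** *Let $M_0,M_1\in\mathbb R^{n\times n}$ and $M_2\in\mathbb R^{n\times\nu}$. Then $\|M_0^\top z\|\le\|M_1^\top z\|+\|M_2^\top z\|$ holds for all $z$ if and only if $M_0=M_1Y_1+M_2Y_2$ for some $Y_1,Y_2$ of norm at most one.*

**Proof of Lemma 2.** The "if" part is the triangle inequality. For the converse, the matrices $M_1Y_1+M_2Y_2$ with $\|Y_j\|\le1$ form a compact convex set. By the duality of the spectral and trace norms, its support function at $Z\in\mathbb R^{n\times n}$ is $\operatorname{tr}P_1+\operatorname{tr}P_2$, where

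$$P_j=(Z^\top M_jM_j^\top Z)^{1/2}.$$

It therefore suffices to prove $\operatorname{tr}(M_0^\top Z)\le\operatorname{tr}P_1+\operatorname{tr}P_2$ for every $Z$.

Two positive semidefinite matrices can be diagonalized by a common congruence. Hence there is a basis of unit vectors $w_1,\dots,w_n$ such that $P_j=\sum_l\mu_{jl}w_lw_l^\top$ with $\mu_{jl}\ge0$, for $j=1,2$. Let $u_1,\dots,u_n$ be the dual basis. Then $\sum_lu_lw_l^\top=I$ and $\|M_j^\top Zu_l\|=\|P_ju_l\|=\mu_{jl}$. Applying the hypothesis at $z=Zu_l$,

$$\operatorname{tr}(M_0^\top Z)=\sum_lw_l^\top M_0^\top Zu_l\le\sum_l\|M_0^\top Zu_l\|\le\sum_l(\mu_{1l}+\mu_{2l})=\operatorname{tr}P_1+\operatorname{tr}P_2.\qquad\square$$

Let $\mathcal P=\{p\in\mathbb R^\nu:p_i>0,\ \sum_ip_i=1\}$. The main result follows.

**Theorem 1.** *Let $\mathcal T_1,\dots,\mathcal T_\nu$ be any envelopes, $S\succ0$ and $\lambda\in(0,1)$. Then $\mathcal E(S)$ is $\lambda$-contractive for (5) if and only if, for every $t\in\mathcal T$ and every $p\in\mathcal P$, there is $L\in\mathbb R^{\nu\times n}$ such that*

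$$\Phi(\lambda S,\,A_tS+B_tL)\succeq0,\qquad L^\top\operatorname{diag}(p)\,L\preceq S.\tag{9}$$

**Proof of Theorem 1.** Fix $t$ and $p$, and put $\Pi=\operatorname{diag}(p)$. To each $L$ associate

$$Y_1=\lambda^{-1}S^{-1/2}(A_tS+B_tL)S^{-1/2},\qquad Y_2=-\Pi^{1/2}LS^{-1/2}.$$

This is a bijection from the matrices $L$ onto the solutions $(Y_1,Y_2)$ of

$$A_tS^{1/2}=\lambda S^{1/2}Y_1+B_t\Pi^{-1/2}Y_2.$$

The two inequalities in (9) read $\|Y_1\|\le1$ and $\|Y_2\|\le1$. By Lemma 2, they are solvable if and only if

$$\|A_t^\top z\|_S\le\lambda\|z\|_S+\|\Pi^{-1/2}B_t^\top z\|\qquad\forall z.$$

For every $\zeta\in\mathbb R^\nu$ we have $\inf_{p\in\mathcal P}\sum_i\zeta_i^2/p_i=\|\zeta\|_1^2$. The lower bound is the Cauchy–Schwarz inequality, and it is approached as $p$ tends to a vector proportional to $(|\zeta_i|)_i$. Hence (9) is solvable for all $t$ and $p$ exactly when (8) holds. Lemma 1 concludes the proof. □

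Conditions (7) and (9) differ only in the order of two quantifiers. In (7), one matrix $L$ must serve all weights $p$. In (9), it may depend on $p$.

### 3.3 Regional stability analysis via finitely many weights

For an integer $r\ge1$, called the *level*, define

$$\mathcal K_r=\Big\{k\in\mathbb Z^\nu:k_i\ge1,\ \sum_ik_i=r+\nu-1\Big\},\qquad\mathcal A_r(k)=\Big\{a\in\mathbb Z^\nu:0\le a_i\le k_i,\ \sum_ia_i=r\Big\}.$$

For finite envelopes, consider the following LMIs in $S\succ0$ and in matrices $L^{t,k}$:

$$\Phi(\lambda S,\,A_tS+B_tL^{t,k})\succeq0,\qquad(L^{t,k})^\top\operatorname{diag}(a)\,L^{t,k}\preceq rS,\tag{10}$$

for all $t\in\mathcal T$, $k\in\mathcal K_r$ and $a\in\mathcal A_r(k)$. Level 1 is exactly the polytopic condition (7). A solution of (7) solves (10) at every level.

**Theorem 2.** *Let the envelopes be finite, and set $\rho_r=\sqrt{r/(r+\nu-1)}$.*

*(i) If $S$ solves (10), then $\mathcal E(S)$ is $\lambda$-contractive.*

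*(ii) If $\mathcal E(S)$ is $\lambda$-contractive, then $\rho_r^2S$ solves (10) with the same $\lambda$. That is, level $r$ certifies $\rho_r\mathcal E(S)$.*

**Proof of Theorem 2.** (i) Let $p\in\mathcal P$. The integers $\lceil rp_i\rceil$ are at least one, and their sum is at most $r+\nu-1$. So there is $k\in\mathcal K_r$ with $rp_i\le k_i$ for all $i$.

The vector $rp$ then lies in the polytope $\{w:0\le w_i\le k_i,\ \sum_iw_i=r\}$. At a vertex of this polytope, at least $\nu-1$ coordinates equal one of their bounds, so every vertex is integral. Thus $rp$ is a convex combination of elements of $\mathcal A_r(k)$. Taking the same combination in (10) shows that $L^{t,k}$ satisfies (9), and Theorem 1 applies.

(ii) Given $t$ and $k$, let $L$ satisfy (9) with $p=k/(r+\nu-1)$. Put $L^{t,k}=\rho_r^2L$. The first inequality in (10) holds for $\rho_r^2S$ by homogeneity. For $a\in\mathcal A_r(k)$,

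$$(L^{t,k})^\top\operatorname{diag}(a)L^{t,k}\preceq\rho_r^4\,L^\top\operatorname{diag}(k)L\preceq\rho_r^4(r+\nu-1)S=r\,(\rho_r^2S).\qquad\square$$

The factor $\rho_r$ does not depend on the system matrices, on $n$, or on $\lambda$. For $\nu=1$ it equals one, which is the known exact case. For $r=1$, it shows that the polytopic condition loses at most a factor $\sqrt\nu$. Square-root bounds of a similar kind hold for linear relaxations of zonotope containment (Kulmburg et al. 2024).

For smooth concave sigmoids, finitely many LMIs suffice if the rate is relaxed slightly.

**Corollary 1.** *Let all $\sigma_i$ be concave sigmoids. Then $\mathcal E(S)$ is $\lambda$-contractive for the tangent envelopes, for some $\lambda<1$, if and only if $S$ solves (10) with the $N$-slope envelopes for some $N$, some level $r$ and some rate $\lambda'<1$. Given $\lambda$, one may take any $N$ and $r$ for which*

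$$\lambda'=\lambda+\frac{\beta_1}{N}+(1-\rho_r)\beta_0<1,\qquad\beta_0=\sum_i\|b_i\|_{S^{-1}},\quad\beta_1=\sum_i\|b_i\|_{S^{-1}}\|c_i^\top\|_S.$$

**Proof of Corollary 1.** The "if" part follows from Theorem 2(i), because the tangent envelopes give the smallest inclusion (5).

Conversely, each point of an $N$-slope envelope has the same offset as a point of the tangent envelope, and a slope larger by at most $1/N$. Since $|b_i^\top z|\le\|b_i\|_{S^{-1}}\|z\|_S$, Lemma 1 gives

$$\|A_t^\top z\|_S\le(\lambda+\beta_1/N)\|z\|_S+\|B_t^\top z\|_1$$

for all $t$ in the product of the $N$-slope envelopes. The offsets are at most one, so $\|B_t^\top z\|_1\le\beta_0\|z\|_S$. Therefore

$$\|A_t^\top z\|_S\le\lambda'\|z\|_S+\rho_r\|B_t^\top z\|_1.$$

After division by $\rho_r$, this is (8) for $S/\rho_r^2$ and $\lambda'$. By Theorem 2(ii), $S$ solves (10). □

### 3.4 Regional stability analysis via neuron-wise bounds

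System (10) enumerates $\mathcal T$, whose size is exponential in $\nu$. We avoid this by bounding the contribution of each neuron separately, as in the matrix cube relaxation of Ben-Tal and Nemirovski (2002).

For each $k\in\mathcal K_r$ and each neuron $i$, introduce symmetric matrices $X_{k,i}\in\mathbb R^{2n\times2n}$ and $Z_{k,i}\in\mathbb R^{n\times n}$. Introduce also a row $\ell_{k,i,\tau}\in\mathbb R^{1\times n}$ for each $\tau=(s,d)\in\mathcal T_i$. For all $k$, $i$, $\tau$ and all $a\in\mathcal A_r(k)$, impose

$$\Phi(\lambda S,AS)\succeq\sum_iX_{k,i},\tag{11a}$$

$$X_{k,i}+\Phi\big(0,\ b_i(s\,c_iS+d\,\ell_{k,i,\tau})\big)\succeq0,\tag{11b}$$

$$\ell_{k,i,\tau}^\top\ell_{k,i,\tau}\preceq Z_{k,i},\qquad\sum_ia_iZ_{k,i}\preceq rS.\tag{11c}$$

**Theorem 3.** *Let the envelopes be finite. If $S\succ0$ solves (11), then it solves (10), and $\mathcal E(S)$ is $\lambda$-contractive. System (11) consists of at most $\nu^{r-1}\big(1+\nu^r+2\sum_i|\mathcal T_i|\big)$ LMIs, each of order at most $2n$.*

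**Proof of Theorem 3.** Given $t=(\tau_1,\dots,\tau_\nu)$ and $k$, let $L^{t,k}$ have rows $\ell_{k,i,\tau_i}$. Adding (11a) to the $\nu$ corresponding inequalities (11b) gives the first inequality in (10). The second follows from (11c). For the count, the elements of $\mathcal K_r$ and $\mathcal A_r(k)$ correspond to multisets of $r-1$ and of $r$ neurons. Hence $|\mathcal K_r|\le\nu^{r-1}$ and $|\mathcal A_r(k)|\le\nu^r$. □

We now compare (11) with the two conditions of La Bella et al. (2024). In both, $U$ and $R$ are diagonal and positive definite, and $\Theta=\operatorname{diag}(\theta_i)$.

Their Theorem 1 takes $\theta_i\in[0,1)$ such that $\mathrm{sat}-\sigma_i$ lies in the sector $[0,\theta_i]$, and requires

$$\begin{bmatrix}S&-L^\top-SC^\top&-SC^\top\Theta&SA^\top\\-L-CS&2U&0&UB^\top\\-\Theta CS&0&2R&RB^\top\\AS&BU&BR&S\end{bmatrix}\succ0,\qquad L_i^\top L_i\preceq S.\tag{12}$$

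In this case we put $\bar y_i=1$. Their Theorem 2 takes $h_i>0$, and $\bar y_i$ such that $|q_i(y)|\le|y|/(1+h_i)$ for $|y|\le\bar y_i$. With $\theta_i=1/(1+h_i)$, it requires

$$\begin{bmatrix}S&-SC^\top&SA^\top\\-CS&2\Theta^{-1}U&UB^\top\\AS&BU&S\end{bmatrix}\succ0,\qquad c_iSc_i^\top\le\bar y_i^2.\tag{13}$$

In both cases $|q_i(y)|\le\theta_i|y|$ for $|y|\le\bar y_i$, so $(\theta_i,\bar y_i)$ defines a three-point envelope.

**Proposition 1.** *If $S$ satisfies (12) or (13), then it solves (11) at level 1, for some $\lambda<1$, with these three-point envelopes. For concave sigmoids, the same holds with the $N$-slope envelopes for all large $N$.*

**Proof of Proposition 1.** We prove the claim for all envelopes such that

$$d\ge(s-\theta_i)\bar y_i\qquad\forall(s,d)\in\mathcal T_i.\tag{14}$$

The three-point envelopes satisfy (14). By (4), $d_i(s)\ge(s-\theta_i)\bar y_i$, so the $N$-slope envelopes satisfy (14) with $\theta_i+1/N$ in place of $\theta_i$. For large $N$, this replacement preserves the strict inequalities in (12) and (13).

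For a row $g$ and a scalar $u>0$, let

$$\Xi_i(g,u)=\frac1{2u}\begin{bmatrix}-g^\top\\ub_i\end{bmatrix}\begin{bmatrix}-g^\top\\ub_i\end{bmatrix}^\top\succeq0.$$

Since $\Xi_i(g,u)+\Phi(0,b_ig)=\Xi_i(-g,u)\succeq0$, convexity gives

$$\Xi_i(g,u)+\Phi(0,\omega b_ig)\succeq0\qquad\forall\omega\in[0,1].\tag{15}$$

For $(s,d)\in\mathcal T_i$, put $e=\max(s-\theta_i,0)\in[0,1]$. Then $s=e+\min(s,\theta_i)$, and $e\bar y_i\le d$ by (14). We read $e/d$ as zero when $e=0$.

Under (12), choose

$$X_i=\Xi_i(c_iS+L_i,U_{ii})+\Xi_i(\theta_ic_iS,R_{ii}),\qquad\ell=(e/d)L_i.$$

Then $s\,c_iS+d\ell=e(c_iS+L_i)+\min(s,\theta_i)c_iS$.

Under (13), choose

$$X_i=\Xi_i(\theta_ic_iS,\theta_iU_{ii}),\qquad\ell=-(e/d)c_iS.$$

Then $s\,c_iS+d\ell=\min(s,\theta_i)c_iS$.

In both cases (15) gives (11b). Also $\ell^\top\ell\preceq S$, so (11c) holds with $Z_i=S$. Finally, the Schur complement with respect to the middle blocks of (12) or (13) is $\Phi(S,AS)-\sum_iX_i\succ0$. This gives (11a) for $\lambda$ close to one. □

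For concave sigmoids, the $N$-slope envelopes do not involve the parameters $h_i$. So no search over these parameters is needed in (11).

### 3.5 Choice of the regional stability condition

Level 1 of (11) has a number of LMIs linear in $\nu$, and already contains (12) and (13). Higher fixed levels of (11) remain of polynomial size, but we claim no guaranteed factor for them. System (10) has the guarantee of Theorem 2 and is suited to small $\nu$, for which its size is polynomial in $n$.

**Remark 2.** No exact test runs in polynomial time unless P = NP. Take saturations, $\mathcal T_i=\{(0,0),(1,1)\}$, $A=0$, $S=I$, and $c_ix=2x_1$ for all $i$. The unit ball is then $\lambda$-contractive if and only if $\max_{\delta\in\{0,1\}^\nu}\|B\delta\|\le\lambda$. If $B$ is a multiple of the oriented edge–vertex incidence matrix of a graph, this inequality decides the maximum cut problem.

## 4 Controller design

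Let $F=A_\circ+B_\sigma C_\circ$, $G=B_u+B_\sigma D_u$ and $J=KS$. Then

$$AS=FS+GJ,\qquad CS=C_\circ S+D_uJ,\qquad A_tS=AS+B\operatorname{diag}(s)\,CS.\tag{16}$$

With these substitutions, and for fixed $\lambda$, conditions (9), (10) and (11) are LMIs in $S$, $J$ and the auxiliary variables.

Let $\mathcal F$ be the set of pairs $(S,J)$, with $S\succ0$, such that $\mathcal E(S)$ is $\lambda$-contractive for (5) under the gain $K=JS^{-1}$. Let $\mathcal F_r$ be the set of pairs that solve (10).

**Theorem 4.** *For any envelopes, $\mathcal F$ is convex. For finite envelopes,*

$$\rho_r^2\,\mathcal F\subseteq\mathcal F_r\subseteq\mathcal F.$$

*In particular, suppose that $\mathcal F$ is nonempty. Let $R^\star$ be the supremum, over all linear gains, of the radii of the centered balls contained in a $\lambda$-contractive ellipsoid. Then*

$$\gamma_r=\sup\{\gamma:\ (S,J)\in\mathcal F_r,\ S\succeq\gamma I\}$$

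*satisfies $\rho_rR^\star\le\sqrt{\gamma_r}\le R^\star$.*

**Proof of Theorem 4.** By Theorem 1 and (16), $\mathcal F$ is the intersection over $(t,p)$ of projections of convex sets. The inclusions follow from Theorem 2, since scaling $(S,J)$ does not change $K$. The last claim follows because $\mathcal E(S)$ contains the centered ball of radius $\sqrt\gamma$ exactly when $S\succeq\gamma I$. □

The theorem remains true if $\mathcal F$ and $\mathcal F_r$ are both intersected with a convex set invariant under positive scaling of $(S,J)$. The $\mathcal H_2$ constraints of La Bella et al. (2024, Proposition 3), with a fixed performance bound, define such a set, because they are homogeneous LMIs.

**Remark 3.** Convexity fails if (5) is replaced by the single network (2), so no LMI system in $(S,J)$ can be exact for that problem. Consider $x^+=\lambda(2\,\mathrm{sat}(u)-\mathrm{sat}(2u))$ with $u=Kx$. The bound $|x^+|\le\lambda|x|$ holds on $\mathcal E(S)$ for $(S,J)=(1/16,1/8)$ and for $(S,J)=(2,2)$. At their midpoint, $S=33/32$ and $K=34/33$. The state $x=33/34\in\mathcal E(S)$ then gives $x^+=\lambda>\lambda x$.

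## 5 Examples

Both examples use tanh activations and are solved analytically.

### 5.1 One neuron

For $0<\varepsilon\le1/2$ and $\mu=5\varepsilon^2/4$, consider

$$x^+=\begin{bmatrix}1&\varepsilon\\\varepsilon&1-\mu\end{bmatrix}x-\begin{bmatrix}1\\0\end{bmatrix}\tanh x_1.$$

Here $B=C^\top=[1\ \ 0]^\top$ and

$$A+sBC=I-D_s,\qquad D_s=\begin{bmatrix}1-s&-\varepsilon\\-\varepsilon&\mu\end{bmatrix},\qquad\det D_s=\frac{\varepsilon^2(1-5s)}4.$$

By Proposition 1, applied at the envelope point $(\theta,0)$, both (12) and (13) force $A+\theta BC$ to be Schur. Hence they force $\theta<1/5$. Since $q(1)=1-\tanh1>1/5$, condition (12) is infeasible. For the same reason, (13) needs $\bar y<1$, and its ellipsoids lie in the strip $|x_1|<1$.

In contrast, (11) certifies the ball of radius $1/(5\varepsilon)$. For $\nu=1$, (7) implies (11) with $X=\Phi(\lambda S,AS)$ and $Z=S$, so it suffices to check (7). As $\tanh0.5>0.45$, the set $\{(0,0),(0.1,0),(1,0.45)\}$ is a three-point envelope. Take $S=I/(25\varepsilon^2)$.

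At the first two points, take $L=0$. Then $D_s\succ0$ and $\operatorname{tr}D_s<2$, so $\|I-D_s\|<1$.

At the third point, take $L=-[\varepsilon\ \ 2\varepsilon]S/0.45$, for which $LS^{-1}L^\top=0.2/0.2025<1$. Then $A_tS+B_tL=MS$, where

$$M=\begin{bmatrix}1-\varepsilon&-\varepsilon\\\varepsilon&1-\mu\end{bmatrix}.$$

The diagonal entries of $I-M^\top M$ are at least $\varepsilon$ and $\varepsilon^2$, and the off-diagonal entry has modulus at most $\varepsilon^2$. Hence $\|M\|<1$, and (7) holds for some $\lambda<1$.

### 5.2 Many neurons

Let $\nu=2n$. By a theorem of Kashin (1977), there is an absolute constant $\kappa\in(0,1]$ such that, for every $n$, some $V=[v_1\ \cdots\ v_\nu]\in\mathbb R^{n\times\nu}$ satisfies

$$VV^\top=I,\qquad\|V^\top x\|_1\ge\kappa\sqrt\nu\,\|x\|\quad\forall x.$$

Put $g=\tanh1$, $\lambda_\circ=(1-g\kappa^2/4)^{1/2}$ and $\alpha=1/\lambda_\circ$. Consider

$$x^+=\alpha\big(x-V\tanh(V^\top x)\big),\tag{17}$$

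for which $A=0$, $B=\alpha V$ and $C=V^\top$.

**Proposition 2.** *The following holds for (17).*

*(i) If $r\le\kappa^2\nu/4$, then $S=rI$ solves (11) at level $r$, with $\lambda=\lambda_\circ$ and the envelopes $\{(0,0),(1-g,0),(1,g)\}$.*

*(ii) For any finite envelopes, any $\lambda<1$ and any level $r$, every solution of (10) satisfies*

$$\frac1n\operatorname{tr}S^{1/2}\le\frac{\sqrt{2r}}{1-\lambda_\circ}.$$

**Proof of Proposition 2.** (i) The envelopes are three-point envelopes with $\theta_i=1-g$ and $\bar y_i=1$. Fix $k\in\mathcal K_r$. The set $\mathcal I=\{i:k_i\ge2\}$ has fewer than $r$ elements. For a unit vector $x$, the vector $y=V^\top x$ is also a unit vector, and

$$\kappa\sqrt\nu\le\|y\|_1\le\sqrt r+\sqrt\nu\,\Big(\sum_{i\notin\mathcal I}y_i^2\Big)^{1/2}.$$

Hence $\sum_{i\notin\mathcal I}v_iv_i^\top\succeq(\kappa^2/4)I$. Put $\omega_i=1$ for $i\in\mathcal I$, and $\omega_i=1-g$ otherwise. Then $W=\sum_i\omega_iv_iv_i^\top\preceq\lambda_\circ^2I$.

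For $i\notin\mathcal I$, take $\ell_{k,i,(1,g)}=-rv_i^\top$ and $Z_{k,i}=r^2v_iv_i^\top$. Set all other rows $\ell$ and matrices $Z$ to zero. Since $a_i\le1$ outside $\mathcal I$, we get $\sum_ia_iZ_{k,i}\preceq r^2I=rS$. So (11c) holds.

At each point of the envelope, $b_i(s\,c_iS+d\ell)=\alpha r\omega\,v_iv_i^\top$ for some $\omega\in[0,\omega_i]$. Take

$$X_{k,i}=\tfrac12\alpha r\omega_i\,\Phi(v_iv_i^\top,-v_iv_i^\top).$$

Then (11b) holds because $|2\omega-\omega_i|\le\omega_i$. Finally,

$$\sum_iX_{k,i}=\tfrac12\alpha r\,\Phi(W,-W)\preceq\alpha r\lambda_\circ^2I=\Phi(\lambda_\circ S,0),$$

which is (11a).

(ii) Since $q_i(y)\ge y-1$, letting $y\to\infty$ in (3) shows that each finite envelope contains a point $(1,d_i)$ with $d_i\le1$. Let $t$ consist of these points, so that $A_t=\alpha I$. Fix any $k$ and write $L=L^{t,k}$. For each $i$, some $a\in\mathcal A_r(k)$ has $a_i\ge1$. Hence $\|L_iS^{-1/2}\|\le\sqrt r$.

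By (10), the matrix $Y=S^{-1/2}(\alpha S+B_tL)S^{-1/2}$ has norm at most one. Thus

$$\operatorname{tr}S^{1/2}\ge\operatorname{tr}(S^{1/2}Y)=\alpha\operatorname{tr}S^{1/2}+\alpha\sum_id_iL_iS^{-1/2}v_i\ge\alpha\operatorname{tr}S^{1/2}-\alpha\sqrt r\sum_i\|v_i\|.$$

Since $\sum_i\|v_i\|\le\sqrt{\nu n}=\sqrt2\,n$ and $1/\alpha=\lambda_\circ$, the claim follows. □

The quantity $\operatorname{tr}S^{1/2}/n$ is the mean semi-axis of $\mathcal E(S)$, and it bounds the radius of the ball of equal volume. Proposition 2 therefore has two consequences.

First, the polytopic condition (7) only certifies ellipsoids of bounded mean semi-axis for (17), whatever the finite envelopes. By Proposition 1 and Theorem 3, so do (12) and (13). The polynomial-size system (11) certifies a ball of radius $\sqrt r$.

Second, taking $r=\lfloor\kappa^2\nu/4\rfloor$ in (i), for large $\nu$, gives a contractive ball with radius of order $\sqrt\nu$. By (ii), level $r$ recovers at most a fraction $O(\sqrt{r/\nu})$ of this radius. Since $\min(1,\sqrt{r/\nu})\le\sqrt2\,\rho_r$, the factor in Theorem 2 is sharp up to an absolute constant.

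## 6 Conclusions

For RNN-based control systems whose activations range over a generalized sector, contractive ellipsoids and the corresponding linear gains admit an exact convex description. For piecewise linear sectors, finite LMI systems approximate this description with a factor that depends only on the level and on the number of neurons, and that is sharp up to a constant. A sufficient version of polynomial size contains the auxiliary function and sector narrowing conditions, and can exceed both by an arbitrarily large factor.

The results concern quadratic Lyapunov functions, and they do not use slope restrictions across time steps or the repetition of one activation across neurons. Including this information while keeping the design convex remains open, as does a numerical study on identified models.

## References

Alamo, T., Cepeda, A., Fiacchini, M. and Camacho, E. F. (2009). Convex invariant sets for discrete-time Lur'e systems. *Automatica* 45(4).

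Alamo, T., Cepeda, A. and Limon, D. (2005). Improved computation of ellipsoidal invariant sets for saturated control systems. *Proc. IEEE CDC–ECC*.

Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* 12(3).

Fiacchini, M., Prieur, C. and Tarbouriech, S. (2013). Necessary and sufficient conditions for invariance of convex sets for discrete-time saturated systems. *Proc. IEEE CDC*; hal-00920892.

Gomes da Silva, J. M. and Tarbouriech, S. (2005). Antiwindup design with guaranteed regions of stability: an LMI-based approach. *IEEE Trans. Automat. Control* 50(1).

Hu, T., Huang, B. and Lin, Z. (2004). Absolute stability with a generalized sector condition. *IEEE Trans. Automat. Control* 49(4).

Hu, T. and Lin, Z. (2004). Absolute stability analysis through a connection to saturation nonlinearities. *Proc. IEEE CDC*.

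Hu, T. and Lin, Z. (2005). Absolute stability analysis of discrete-time systems with composite quadratic Lyapunov functions. *IEEE Trans. Automat. Control* 50(6).

Hu, T., Lin, Z. and Chen, B. M. (2002). Analysis and design for discrete-time linear systems subject to actuator saturation. *Systems Control Lett.* 45(2).

Junnarkar, N., Seiler, P. and Arcak, M. (2026). Polynomial constraints for robustness analysis of nonlinear systems. arXiv:2604.01198.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41(2).

Kulmburg, A., Schäfer, L. and Althoff, M. (2024). Approximability of the containment problem for zonotopes and ellipsotopes. arXiv:2404.11185.

Kurzhanski, A. B. and Vályi, I. (1997). *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser.

La Bella, A., Farina, M., D'Amico, W. and Zaccarian, L. (2024). Regional stability conditions for recurrent neural network-based control systems. arXiv:2409.15792.

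Ravasio, D., La Bella, A., Farina, M. and Ballarino, A. (2025). Recurrent neural network-based robust control systems with regional properties and application to MPC design. arXiv:2506.20334.

Riah, R. and Fiacchini, M. (2015). New condition for invariance of ellipsoidal sets for discrete-time saturated systems. *Proc. IEEE MSC*; hal-01208092.

Yin, H., Seiler, P. and Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. *IEEE Trans. Automat. Control* 67(4).
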